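# Sharp Rates for Double/Debiased Machine Learning with Multiple Mismeasured Pollutants, for Every Distribution of the Confounding Term

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pollutant concentrations recorded at monitors are error-prone surrogates for personal exposure. Xu et al. (2024) combined regression calibration with double/debiased machine learning (DML) and proved that the effect of one pollutant can be estimated at the rate $\delta_n$ of the nuisance estimators. We replace this rate by an explicit quantity $\omega_n(Q)\le\delta_n$, which depends on the distribution $Q$ of the confounding term, and prove that it is the minimax rate for every $Q$. No smoothness of the nuisance functions is assumed. For fixed $Q$ and $\sqrt n\delta_n\to\infty$, the earlier rate can be improved if and only if $Q$ has infinite Fisher information for location. If the confounding term has an atom on a smooth background, the optimal rate is $n^{-1/2}+\delta_n^{8/5}$, with no accuracy requirement on the calibrated co-pollutants themselves. If these are also accurate to order $\delta_n$, the earlier rate is improvable at every fixed distribution.

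**KEYWORDS** Regression calibration; Machine learning; Generated regressors; Minimax rate; Convex duality

# 1. Introduction

Studies of air pollution often seek the effect of one constituent while adjusting for others, all measured with error. In the main study (MS)/external validation study (EVS) design, the MS records outcomes and surrogate exposures, and a smaller EVS records surrogate and true exposures. Regression calibration uses the EVS to predict the true exposures in the MS (Rosner, Spiegelman and Willett, 1990; Carroll et al., 2006). Xu et al. (2024) inserted these predictions into the DML score of Chernozhukov et al. (2018). Their Theorem 1 gives the rate $N^{-1/2}+\delta_n$, where $N$ is the MS size, $n$ is the EVS size, and $\delta_n\ge n^{-1/2}$ bounds the nuisance errors. Their estimator is therefore only as accurate as the machine learning fits, whereas DML without measurement error has bias of order $\delta_n^2$.

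Calibrated exposures are generated regressors, whose first-order effect was derived by Hahn and Ridder (2013). The closest general method is that of Escanciano and Pérez-Izquierdo (2023), who construct locally robust moments and obtain root-$n$ inference under differentiability conditions. Wu et al. (2026) debias a twice differentiable regression on an estimated covariate and leave lower bounds open. These results do not say what is attainable in the model of Xu et al., where the confounding function is arbitrary.

A separate literature asks what can be achieved when only the errors of the fitted nuisance functions are controlled (Balakrishnan, Kennedy and Wasserman, 2023). Sharp results for partially linear models with observed covariates are given by Gu (2026) and Hu and Simchi-Levi (2026). Jin, Mackey and Syrgkanis (2025) showed that the answer can depend on the distribution of the treatment noise. We adopt this viewpoint and show that, with mismeasured confounders, the answer depends on the distribution of the confounding term.

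In this paper, we use the fact that the exposure residual is uncorrelated with every function of the confounding term, an idea related to adjustment for a prognostic score (Hansen, 2008). Each smooth test function gives an estimating equation, which can be corrected to first order using the two studies. Our main result is that the best test function is rate optimal among all estimators, for every $Q$. The proof obtains least favorable distributions by duality, in the tradition of Donoho and Liu (1991) and Polyanskiy and Wu (2019). It also uses Ilmanen's insertion lemma (see Bernard, 2010). A related duality between Lipschitz gradients and martingale couplings appears in Bołbotowski and Bouchitté (2024).

Section 2 presents the method and the theorems, Section 3 evaluates the rate in specific settings, and Section 4 discusses limitations. All proofs are in the Supplementary Materials.

# 2. Methods

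The MS contains $N$ independent copies of $(Y,Z,W)$. The EVS is independent of the MS and contains $n\le N$ independent copies of $(X,Z,W)$. Here $Y$ is the outcome, $X=(X_1,X_2)$ is the true exposure with $X_1\in\mathbb R$ and $X_2\in\mathbb R^p$, $Z$ is its surrogate, and $W$ holds the error-free covariates. As in Xu et al., both samples come from one law $P$ (transportability), and $Y$ is independent of $Z$ given $(X,W)$ (surrogacy).

We write $V=(Z,W)$ and use $\|\cdot\|$ for the $L^2(P)$ norm, with fitted functions held fixed. For a measure $Q$, we write $Q\varphi=\int\varphi\,dQ$ and use $\|\cdot\|_Q$ for the $L^2(Q)$ norm.

### 2.1. DML with Regression Calibration

The model is

$$Y=X_1\beta_0+g^*(X_2,W)+\xi,\qquad X_1=m^*(X_2,W)+\epsilon^*, \tag{1}$$

with independent errors satisfying $E(\xi\mid X,W)=0$ and $E(\epsilon^*\mid X_2,W)=0$. Let $l_0=E(X_1\mid V)$ and $h_0=E(X_2\mid V)$. Xu et al. assume that, for some function $g_0$,

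$$E\{g^*(X_2,W)\mid V\}=g_0(h_0,W). \tag{2}$$

We call $G=g_0(h_0,W)$ the *confounding term*. Put $M=m_0(h_0,W)=E(l_0\mid h_0,W)$ and $\epsilon=l_0-M$. The population form of their calibrated regression models is

$$E(Y\mid V)=\beta_0l_0+G,\qquad E(\epsilon\mid h_0,W)=0. \tag{3}$$

Split the MS into three nearly equal parts, for training, selection and estimation. Split the EVS into two, for training and estimation. The training parts give fits $\hat l,\hat h,\hat g,\hat m$ by any method. Set $\hat G=\hat g(\hat h,W)$, $\hat M=\hat m(\hat h,W)$ and $\hat\epsilon=\hat l-\hat M$. Let $\mathbb P_{\rm MS}$ and $\mathbb P_{\rm EVS}$ denote averages over the estimation parts. For one split, the estimator of Xu et al. is

$$\hat\beta_{RC}=\mathbb P_{\rm MS}\{\hat\epsilon(Y-\hat G)\}\big/\mathbb P_{\rm MS}(\hat\epsilon\,\hat l).$$

Its error can really be of order $\delta_n$. For example, if $M=\hat M=0$, $\hat G=G$ and $\hat l=(1-\delta_n)l_0$, it is centered at $\beta_0/(1-\delta_n)$.

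### 2.2. Measurement Error Correction with a Test Function

We treat two cases together.

- **Case A.** Nothing is assumed about $\hat h-h_0$, as in Xu et al. Put $U=G$, $\hat U=\hat G$ and $d=1$.
- **Case B.** The error $\hat h-h_0$ is also controlled. Put $U=(G,h_0)$, $\hat U=(\hat G,\hat h)$ and $d=1+p$.

Let $S$ be a chosen subvector of $W$, possibly empty or all of $W$. Write $u=(u_1,u_2)\in\mathbb R^d$, where $u_1$ is the coordinate for $G$ and $u_2$ is absent in Case A. Let $\mathcal F$ be the set of Borel functions $f(u,s)$ such that $|f|\le1$ and the gradient $\nabla f=(\partial_1f,\nabla_2f)$ in $u$ exists and is 1-Lipschitz in $u$.

By Eq. (3), $E\{\epsilon f(U,S)\}=0$ for all $f\in\mathcal F$. Given $V$, the variables $Y-\beta_0X_1$ and $X_2$ have means $G$ and $h_0$. Expanding $f$ around $\hat U$ therefore suggests the score

$$\Psi_f(\beta)=\mathbb P_{\rm MS}\big[\hat\epsilon\{f+\partial_1f\,(Y-\beta\hat l-\hat G)\}\big]+\mathbb P_{\rm EVS}\big[\hat\epsilon\{\nabla_2f^\top(X_2-\hat h)-\beta\,\partial_1f\,(X_1-\hat l)\}\big], \tag{4}$$

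where $f$ and its derivatives are evaluated at $(\hat U,S)$. The unbounded choice $f=u_1-\hat g(u_2,w)$ would give the familiar orthogonal score for generated regressors, which requires a smooth $\hat g$. We optimize over $f$ instead.

For a probability measure $Q$ on the values of $(u,s)$, define

$$B_Q(f)=\delta_n\|f\|_Q+n^{-1/2}\|\nabla f\|_Q+\delta_n^2,\qquad 
\omega_n(Q)=\min\Big\{\delta_n,\ \inf_{f\in\mathcal F:\ Q\partial_1f>0}\frac{B_Q(f)}{Q\partial_1f}\Big\}. \tag{5}$$

The three terms of $B_Q(f)$ account for error in $\hat\epsilon$, sampling noise, and the Taylor remainder. The denominator measures how strongly the score responds to $\beta$. The estimator $\hat\beta_Q$ is computed as follows:

(1) Compute $\hat\beta_{RC}$. If $\omega_n(Q)=\delta_n$, return it.

(2) Otherwise, choose $f\in\mathcal F$ with $B_Q(f)\le2\omega_n(Q)\,Q\partial_1f$.

(3) With $\hat v=\mathbb P_{\rm MS}(\hat\epsilon^2)$, return

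$$\hat\beta_Q=\hat\beta_{RC}+\frac{\Psi_f(\hat\beta_{RC})}{\hat v\,Q\partial_1f}. \tag{6}$$

Averaging over a fixed number of splits preserves the rates below.

### 2.3. Statistical Properties of $\hat\beta_Q$

Let $c,C$ be positive constants, let $n^{-1/2}\le\delta_n\le1$, and let $\delta_n,\Delta_n\to0$. The first assumption is that of Xu et al., without their requirement that $n/N$ have a positive limit.

*Assumption 1.* (a) Eqs. (1) and (2) hold. (b) The $L^4$ norms of $X_1$, $Y-E(Y\mid V)$ and $\epsilon$ are at most $C$. (c) $E(l_0\epsilon)\ge c$. (d) With probability at least $1-\Delta_n$, the errors $\hat l-l_0$, $\hat G-G$ and $\hat M-M$ have $L^2$ norms at most $\delta_n$ and $L^4$ norms at most $C$.

*Assumption 2.* (a) $|\beta_0|$, $\mathrm{Var}(Y\mid V)$ and the trace of $\mathrm{Var}(X\mid V)$ are at most $C$. (b) On the event in Assumption 1(d), $|\hat\epsilon|\le C$ and, in Case B only, $\|\hat h-h_0\|\le\delta_n$.

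*Assumption 3.* There are functions $\epsilon^\circ,U^\circ$ of $V$ such that $\|\epsilon^\circ-\epsilon\|\le2\delta_n$, $\|U^\circ-U\|\le2\delta_n$, $E(\epsilon^{\circ2}\mid U^\circ,S)\ge c$, and, for all bounded Borel $\varphi$,

$$Q\varphi=E\{\epsilon^{\circ2}\varphi(U^\circ,S)\}/E(\epsilon^{\circ2}).$$

Assumption 3 identifies $Q$ and imposes overlap. It does not restrict the shape of $Q$. If $E(\epsilon^2\mid U,S)\ge c$, one may take the true pair $(\epsilon,U)$. The resulting measure $Q_0$ is the $\epsilon^2$-weighted law of $(U,S)$. The fitted pair may also be used if it satisfies overlap.

The measure $Q$ may vary with $n$. The $O_P$ bounds in Theorems 1 and 3 are uniform over all laws, fits and measures satisfying the stated assumptions.

*Theorem 1.* Under Assumptions 1–3,

$$\hat\beta_Q-\beta_0=O_P\{\omega_n(Q)\},\qquad\text{and}\qquad \tfrac12(n^{-1/2}+\delta_n^2)\le\omega_n(Q)\le\delta_n.$$

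The next theorem shows that this rate cannot be improved for any $Q$, however large the MS is.

*Theorem 2.* Let $c\le1/4$, and let $C$ exceed a constant depending only on $p\geq 1$. Fix any $n$, $N$ and $\delta_n\in[n^{-1/2},1]$, and any probability measure $Q$ with $\int|u|^2dQ<\infty$. In either Case A or Case B, there are nonrandom fits $(\hat l,\hat h,\hat g,\hat m)$ with the following property. For every estimator $\tilde\beta$, which may use both studies, the fits, $Q$ and $\delta_n$, some law $P$ satisfying Assumptions 1–3 has

$$\Pr\{|\tilde\beta-\beta_0|\ge2^{-10}\omega_n(Q)\}\ge1/3.$$

Finally, a large MS removes the need to know $Q$. Let $\hat Q$ be the empirical distribution of $(\hat U,S)$ in the selection part, with weights proportional to $\hat\epsilon^2$.

*Theorem 3.* Suppose Assumptions 1–3 hold, $d$ is fixed, $|\hat U|\le C$, $S$ takes at most $C$ values, and $N\ge\delta_n^{-(d+2)}$. Then

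$$\hat\beta_{\hat Q}-\beta_0=O_P\{\omega_n(Q)\}.$$

Thus one estimator attains the optimal rate for all such $Q$ at once. In Case A, the sample size condition is $\delta_n\ge N^{-1/3}$.

# 3. Rates in Specific Settings

In this section $Q$ is fixed, constants may depend on it, and $n\to\infty$.

### 3.1. When the Rate $\delta_n$ Can Be Improved

Define

$$\mathcal I(Q)=\sup\{(Q\partial_1f)^2/\|f\|_Q^2:\ f\in\mathcal F,\ Q\partial_1f>0\}.$$

On the real line this is the Fisher information for location. It is finite exactly when $Q$ has an absolutely continuous density $q$ with $\int q'^2/q<\infty$, and it then equals that integral (Huber, 1981, Theorem 4.2).

*Corollary 1.* (a) Always $\omega_n(Q)\ge\delta_n\min\{1,\mathcal I(Q)^{-1/2}\}$. If $\sqrt n\delta_n\to\infty$, then $\omega_n(Q)/\delta_n\to\min\{1,\mathcal I(Q)^{-1/2}\}$.

(b) In Case B with $S=W$, $\mathcal I(Q_0)=\infty$ for every measurable $g_0$.

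The rate of Xu et al. is therefore optimal in the worst case over $Q$. At a fixed $Q$, it is optimal precisely when the Fisher information is finite. By part (b), this never happens at a fixed law in Case B with $S=W$.

### 3.2. Polynomial Improvements

*Corollary 2.* In (a) and (b), consider Case A with $S$ empty.

(a) If $Q$ is supported on $[0,1]$ and has a positive Lipschitz density there, then
$$\omega_n(Q)\asymp\delta_n^{6/5}+\delta_n^{1/2}n^{-1/4}.$$

(b) If $Q$ mixes, with positive weights, an atom at $0$ and a density that has finite Fisher information and is positive at $0$, then
$$\omega_n(Q)\asymp n^{-1/2}+\delta_n^{8/5}.$$

(c) In Case B with $S=W$, suppose that $g_0(\cdot,w)$ has a bounded Lipschitz gradient, uniformly in $w$, on some open ball that contains $h_0$ with positive probability. Then
$$\omega_n(Q_0)\asymp n^{-1/2}+\delta_n^2.$$

An atom arises under a threshold effect, when the confounding term is constant in part of the population. In setting (b), root-$n$ estimation is possible exactly when $\delta_n=O(n^{-5/16})$. The bound of Xu et al. requires $\delta_n=O(n^{-1/2})$. In setting (c), $g_0$ may be arbitrarily irregular outside the ball.

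# 4. Discussion

We have found the minimax rate in the model of Xu et al. (2024) for each distribution of the confounding term. The rate always lies between the usual DML rate and their rate. It is attained by a first-order correction of a single test function, so higher-order corrections cannot improve it over these classes.

The results have limitations. Beyond the assumptions of Xu et al., we use bounded conditional variances, a bounded fitted residual and overlap, and we hold out part of the EVS. The choice of test function uses $\delta_n$. Theorem 3 covers only finitely many covariate strata and requires a large MS when $d$ is large. Optimality is in the worst case over features other than $Q$, and the least favorable $g_0$ is irregular, as the model permits. We have not studied confidence intervals or finite-sample performance.

# Supplementary Materials

Write $\delta=\delta_n$. We suppress the argument $S$ when possible, and $e_j$ denotes the $j$th unit vector of the relevant dimension. Every $f\in\mathcal F$ satisfies

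$$|f(u+y)-f(u)-\nabla f(u)^\top y|\le|y|^2/2,\qquad|\nabla f|\le2. \tag{S1}$$

The second bound follows from the first by taking $y=\nabla f(u)$.

### S1. Proof of Theorem 1

Condition on the training data and work on the event in Assumption 1(d). Then $\|\hat\epsilon-\epsilon\|\le2\delta$ and $\|\hat U-U\|\le2\delta$. The letter $K$ denotes constants depending only on $c$ and $C$. Put $v^\circ=E(\epsilon^{\circ2})\in[c,K]$.

Let $\mathcal L$ be the set of scalar or vector Borel functions that are bounded by 2 and are 2-Lipschitz in $u$. It contains $f$, $\partial_1f$ and $\nabla f$ for every $f\in\mathcal F$.

*Lemma S1.* For $\varphi\in\mathcal L$,

$$|E\{\hat\epsilon^2\varphi(\hat U)\}-v^\circ Q\varphi|\le K\delta,\qquad\big|\|\hat\epsilon\varphi(\hat U)\|-\sqrt{v^\circ}\|\varphi\|_Q\big|\le K\delta,\qquad\|\varphi(\hat U)\|\le K(\|\varphi\|_Q+\delta).$$

*Proof.* We have

$$\|\hat\epsilon\varphi(\hat U)-\epsilon^\circ\varphi(U^\circ)\|\le2C\|\hat U-U^\circ\|+2\|\hat\epsilon-\epsilon^\circ\|\le K\delta. \tag{S2}$$

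This gives the second bound. For the first, write the difference as

$$E[\hat\epsilon\{\hat\epsilon\varphi(\hat U)-\epsilon^\circ\varphi(U^\circ)\}]+E\{(\hat\epsilon-\epsilon^\circ)\epsilon^\circ\varphi(U^\circ)\}$$

and apply Cauchy–Schwarz. For the third, overlap gives $c\|\varphi(U^\circ)\|^2\le v^\circ\|\varphi\|_Q^2$, and $\|\varphi(\hat U)-\varphi(U^\circ)\|\le8\delta$. ∎

The score is affine in $\beta$. Write $\Psi_f(\beta)=\Psi_f(\beta_0)-(\beta-\beta_0)\hat J_f$.

*Lemma S2.* If $f\in\mathcal F$ is chosen independently of the estimation parts, then

$$\Psi_f(\beta_0)=O_P\{B_Q(f)\},\qquad\hat J_f=v^\circ Q\partial_1f+O_P(\delta).$$

*Proof.* By Eq. (3) and transportability,

$$E\Psi_f(\beta_0)=E[\hat\epsilon\{f(\hat U)+\nabla f(\hat U)^\top(U-\hat U)\}].$$

By (S1), this is within $2C\delta^2$ of $E\{\hat\epsilon f(U)\}=E\{(\hat\epsilon-\epsilon)f(U)\}$. Hence

$$|E\Psi_f(\beta_0)|\le2\delta\|f(\hat U)\|+K\delta^2.$$

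Each of $Y-\beta_0\hat l-\hat G$, $X_1-\hat l$ and, in Case B, $X_2-\hat h$ is the sum of two terms. One is conditionally centered with bounded conditional variance, and the other has norm at most $K\delta$. The standard deviation of $\Psi_f(\beta_0)$ is therefore at most

$$Kn^{-1/2}\{\|f(\hat U)\|+\|\nabla f(\hat U)\|+\delta\}.$$

Lemma S1, the inequality $n^{-1/2}\le\delta$ and Chebyshev's inequality give the first claim.

The variable $\hat J_f$ has standard deviation at most $Kn^{-1/2}$ and mean $E\{\hat\epsilon\,l_0\,\partial_1f(\hat U)\}$. Since $l_0=\epsilon+M$ and $E\{M\epsilon\,\partial_1f(U)\}=0$, this mean equals

$$E\{\hat\epsilon^2\partial_1f(\hat U)\}+E\{\hat\epsilon(\epsilon-\hat\epsilon)\partial_1f(\hat U)\}+E[M\{\hat\epsilon\,\partial_1f(\hat U)-\epsilon\,\partial_1f(U)\}].$$

The last two terms are $O(\delta)$, by Cauchy–Schwarz and the argument for (S2). Lemma S1 completes the proof. ∎

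The same mean and variance bounds give $\mathbb P_{\rm MS}\{\hat\epsilon(Y-\beta_0\hat l-\hat G)\}=O_P(\delta)$ and $\mathbb P_{\rm MS}(\hat\epsilon\hat l)=E(\epsilon l_0)+O_P(\delta)$. Thus $\hat\beta_{RC}-\beta_0=O_P(\delta)$, which is the result of Xu et al. and settles the case $\omega_n(Q)=\delta$.

Otherwise, Eq. (6) gives

$$\hat\beta_Q-\beta_0=\frac{\Psi_f(\beta_0)+(\hat\beta_{RC}-\beta_0)(\hat v\,Q\partial_1f-\hat J_f)}{\hat v\,Q\partial_1f}. \tag{S3}$$

Here $\hat v=v^\circ+O_P(\delta)$. By Lemma S2, the numerator is $O_P\{B_Q(f)+\delta^2\}=O_P\{B_Q(f)\}$, which proves the rate.

Finally, $Q\partial_1f\le\|\nabla f\|_Q\le2$, so every ratio in Eq. (5) is at least $n^{-1/2}+\delta^2/2$. Since also $\delta\ge(n^{-1/2}+\delta^2)/2$, the lower bound on $\omega_n(Q)$ follows. ∎

### S2. A Duality Lemma

We first prove a version of Ilmanen's lemma. The convex-envelope argument is known; compare Azagra, Le Gruyer and Mudarra (2018).

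*Lemma S3.* Let $F(u,s)$ be continuous with $|F|\le1$. There is $f\in\mathcal F$ with the following property for each $s$. Every function $a+\lambda^\top u-|u|^2/2$ lying below $F(\cdot,s)$ lies below $f(\cdot,s)$, and every function $a+\lambda^\top u+|u|^2/2$ lying above $F(\cdot,s)$ lies above $f(\cdot,s)$.

*Proof.* Let $\zeta$ range over finitely supported, mean-zero random vectors. Set

$$\bar F(u)=\sup_\zeta E\{F(u+\zeta)-|\zeta|^2/2\},\qquad f(u)=\inf_\zeta E\{\bar F(u+\zeta)+|\zeta|^2/2\}.$$

Both take values in $[-1,1]$. The function $\bar F-|u|^2/2$ is the least concave majorant of $F-|u|^2/2$. The function $f+|u|^2/2$ is the greatest convex minorant of $\bar F+|u|^2/2$. These two facts, with $F\le\bar F$ and $f\le\bar F$, give the comparison properties.

Moreover,

$$f(u)-|u|^2/2=\inf_\zeta E\{\bar F(u+\zeta)-|u+\zeta|^2/2+|\zeta|^2\}$$

is an infimum of concave functions and so is concave. It is standard that a function with $f+|u|^2/2$ convex and $f-|u|^2/2$ concave is differentiable with a 1-Lipschitz gradient. By continuity in $u$, both extrema may be restricted to $\zeta$ with rational values and probabilities. Hence $f$ is jointly Borel. ∎

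Let $\Pi$ be the set of laws of $(u,s,y)$ with $(u,s)\sim Q$, $y\in\mathbb R^d$ and $|y|\le11$. For $\pi_+,\pi_-\in\Pi$, let $\bar y_\pm(u,s)$ be the conditional means of $y$. Let $q_\pm$ be densities of $(u+y,s)$ with respect to a common measure.

*Lemma S4.* Let $\kappa=2^{-10}$, $t=\kappa\omega_n(Q)$ and $r_\pm=\bar y_\pm\mp te_1$. There are $\pi_\pm\in\Pi$ such that

$$\int\frac{(q_+-q_-)^2}{q_++q_-}+\sum_\pm\Big\{\int|y|^2d\pi_\pm+n\delta^2\|r_\pm\|_Q^2\Big\}\le8\kappa\delta^2. \tag{S4}$$

*Proof.* **Step 1: the dual problem.** Put $\tau=1/(n\delta^2)\le1$. The left side of (S4) is the supremum of

$$\sum_\pm\int\big\{\pm2F(u+y,s)-F(u+y,s)^2+|y|^2\mp2\lambda_\pm^\top y+2t\lambda_{\pm,1}-\tau|\lambda_\pm|^2\big\}\,d\pi_\pm \tag{S5}$$

over continuous $F$ with $|F|\le1$ and bounded continuous vector functions $\lambda_\pm(u,s)$. Indeed, the pointwise maximizers are $F=(q_+-q_-)/(q_++q_-)$ and $\lambda_\pm=\mp r_\pm/\tau$, and these can be approximated in $L^2$.

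The set $\Pi^2$ is convex and weakly compact. Expression (S5) is affine and weakly continuous in $(\pi_+,\pi_-)$, and concave and sup-norm continuous in $(F,\lambda_+,\lambda_-)$. Under these conditions, Sion's (1958) minimax theorem allows the minimum and supremum to be exchanged.

For fixed $(F,\lambda_\pm)$, the minimum over $\Pi^2$ is attained by a measurable pointwise choice of $y$. It equals $Q(\Lambda_++\Lambda_-)$, where

$$\Lambda_\pm=a_\pm+2t\lambda_{\pm,1}-\tau|\lambda_\pm|^2,\qquad a_\pm=\min_{|y|\le11}\{\pm2F(u+y)-F(u+y)^2+|y|^2\mp2\lambda_\pm^\top y\}.$$

It remains to show that $Q(\Lambda_++\Lambda_-)\le8\kappa\delta^2$.

**Step 2: a pointwise bound.** Let $f$ be given by Lemma S3. We claim that, at every $(u,s)$,

$$\Lambda_++\Lambda_-\le4t\,\partial_1f+16t^2-(f^2+\tau|\nabla f|^2)/14. \tag{S6}$$

If $\lambda_\pm=0$, then $\Lambda_\pm\ge-3$. For $\lambda_\pm\neq 0$, taking $y=\pm\lambda_\pm/|\lambda_\pm|$ gives $\Lambda_\pm\le2-|\lambda_\pm|$. Replacing a multiplier of norm above 5 by zero thus increases $\Lambda_\pm$, so it suffices to treat $|\lambda_\pm|\le5$.

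In that case, the expression defining $a_\pm$ exceeds 1 for $|y|>11$ and is at most 1 at $y=0$. The minimum may therefore be taken over all of $\mathbb R^d$. Consequently, for all $y$,

$$a_+/2+\lambda_+^\top y-|y|^2/2\le F(u+y)\le-a_-/2+\lambda_-^\top y+|y|^2/2. \tag{S7}$$

By Lemma S3, (S7) also holds with $f$ in place of $F$.

Put $\Gamma=-(a_++a_-)/2$. Taking $y=0$ in the definition of $a_\pm$ gives $\Gamma\ge F(u)^2$. Taking $y=0$ in (S7) gives $|f(u)-F(u)|\le\min(\Gamma,2)\le\sqrt{2\Gamma}$. Hence $f(u)^2\le6\Gamma$.

Combining (S7) for $f$ with (S1) gives $\pm(\lambda_\pm-\nabla f)^\top y-|y|^2\le\Gamma$ for all $y$. Hence $|\lambda_\pm-\nabla f|\le2\sqrt\Gamma$. It follows that

$$\Lambda_++\Lambda_-\le-2\Gamma+4t\,\partial_1f+8t\sqrt\Gamma-\tau|\lambda_+|^2\le4t\,\partial_1f+16t^2-(\Gamma+\tau|\lambda_+|^2).$$

Since $f^2+\tau|\nabla f|^2\le14\Gamma+2\tau|\lambda_+|^2$, this proves (S6).

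**Step 3: integration.** By Eq. (5), $t\le\kappa\delta$ and

$$t\,Q\partial_1f\le\kappa\delta(\|f\|_Q+\sqrt\tau\|\nabla f\|_Q+\delta).$$

Integrate (S6) and apply $4\kappa\delta x-x^2/14\le56\kappa^2\delta^2$ twice. This gives $Q(\Lambda_++\Lambda_-)\le(4\kappa+128\kappa^2)\delta^2\le8\kappa\delta^2$. ∎

### S3. Proof of Theorem 2

We construct two families of laws, indexed by $\sigma=\pm1$, with $\beta_0=1-\sigma t$. In Case A, read $u_2$ and $y_2$ below as the zero vector of $\mathbb R^p$. Randomizing over small cells is a standard device for such lower bounds; see Balakrishnan et al. (2023).

**Step 1: covariates and calibration functions.** Take independent variables $A$, $(u,s)$ and $R$, where $A$ is a fair sign, $(u,s)\sim Q$, and $R$ is uniform on $[0,1)$. Let $Z$ be a one-to-one Borel encoding of $(A,u,R)$. Let $S=s$, with any other coordinates of $W$ equal to zero.

For an integer $L$ and $\vartheta\in[0,1)^L$, let $H$ be the fractional part of $LR+\vartheta_{\lfloor LR\rfloor+1}$. For every $\vartheta$, $H$ is uniform and independent of $(A,u,s)$. Use $H$ to generate $y$ from the conditional law $\pi_{\sigma A}(\cdot\mid u,s)$ of Lemma S4. Then $y$ and $x=u+y$ are functions of $V$.

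Put $\eta=1/(16\sqrt{pn})$ and

$$\Phi(x)=\eta\lfloor x_2/\eta\rfloor+\eta\,\mathrm{expit}(x_1)e_1.$$

Then $|\Phi(x)-x_2|\le\sqrt p\,\eta$. The fractional part of $\Phi(x)_1/\eta$ determines $x_1$, so there is a Borel $g_0$ with $g_0\{\Phi(x)\}=x_1$. Define

$$l_0=\frac{A-\bar y_{\sigma A,1}}{\beta_0}=A-\frac{r_{\sigma A,1}}{\beta_0},\qquad h_0=\Phi(x),\qquad G=x_1.$$

The fits are $\hat l=A$, $\hat h=\Phi(u)$, $\hat g=g_0$ and $\hat m=0$. They do not depend on $(\sigma,\vartheta)$, and $\hat G=u_1$.

**Step 2: exposures and outcome.** Let $k=44(p+1)$. Given $V$, draw $D=(D_1,D_2)\in\mathbb R\times\mathbb R^p$ with

$$\Pr(D=\pm ke_j\mid V)=\frac1{2(p+1)}\pm\frac{\nu^\top e_j}{2k},\qquad j=1,\dots,p+1,$$

so that $E(D\mid V)=\nu=(\nu_1,\nu_2)$. Fix a one-to-one Borel map $\iota(A,u,D_1)$ into $[0,1)$, and take

$$\nu_1=y_1-\bar y_{\sigma A,1},\qquad\nu_2=h_0-\lfloor u_2\rfloor-E\{\iota(A,u,D_1)\mid V\}e_1.$$

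This definition is not circular, because the conditional law of $D_1$ depends only on $\nu_1$. Each coordinate of $\nu$ is at most 22 in absolute value, so all the probabilities are at least $1/\{4(p+1)\}$.

With $\epsilon^*\sim N(0,1)$ and $\xi\sim N(0,4-\beta_0^2)$ independent of each other and of $(V,D)$, set

$$X_1=l_0+\epsilon^*,\qquad X_2=\lfloor u_2\rfloor+D_2+\iota(A,u,D_1)e_1,$$

$$g^*=D_1+A+u_1-\beta_0l_0,\qquad Y=\beta_0X_1+g^*+\xi.$$

The fractional part of the first coordinate of $X_2$ determines $(A,u,D_1)$. Thus $l_0$ and $g^*$ are functions of $(X_2,W)$, so Eq. (1) and surrogacy hold. Also $E(X_1\mid V)=l_0$, $E(X_2\mid V)=h_0$ and $E(g^*\mid V)=u_1+y_1=G$, so Eq. (2) holds.

**Step 3: the assumptions.** By (S4),

$$\|y\|\le\delta/16,\qquad\|r_{\sigma A}\|\le n^{-1/2}/16,\qquad\|E(A\mid x,s)\|\le\delta/16.$$

The last bound uses $E(A\mid x,s)=\sigma(q_+-q_-)/(q_++q_-)$.

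Since $\beta_0\ge1/2$, we obtain $\|\hat l-l_0\|\le\delta/8$. Also $\|\hat G-G\|\le\delta/16$ and $\|\hat h-h_0\|\le3\delta/16$. As $(h_0,W)$ is a function of $(x,s)$, Jensen's inequality gives $\|\hat M-M\|=\|M\|\le3\delta/16$. Therefore $\|\epsilon-A\|\le5\delta/16$, and $E(l_0\epsilon)=\|\epsilon\|^2>1/4$.

All variables in the remaining moment conditions are sums of bounded and Gaussian variables, with bounds depending only on $p$. Assumption 3 holds with $(\epsilon^\circ,U^\circ)=(A,u)$.

**Step 4: the two families are hard to distinguish.** Give $\vartheta$ the uniform prior. Unless two observations have the same value of $\lfloor LR\rfloor$, their values of $H$ are independent uniforms, independent of all the covariates. Choose $L$ so large that such a tie has probability at most $1/24$. Each prior mixture is then within $1/24$ in total variation of an experiment with independent observations, in which $H$ is an unobserved independent uniform variable.

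In that experiment, the law of $V$ does not depend on $\sigma$. Given $V$, the vector $D$ has the law in Step 2 with $\nu$ replaced by its average $\bar\nu^\sigma$ over $H$, and $\bar\nu_1^\sigma=0$. Since

$$Y=D_1+A+u_1+(\beta_0\epsilon^*+\xi),\qquad\beta_0\epsilon^*+\xi\sim N(0,4),$$

the MS has the same law for both values of $\sigma$.

In the EVS, $X_1$ and $D$ are independent given $V$, and $X_2$ is a function of $(V,D)$ that does not depend on $\sigma$. The two conditional means of $X_1$ differ by at most $2(|r_+|+|r_-|)$. The conditional mean of $\iota$ is the same for both values of $\sigma$, so

$$|\bar\nu^+-\bar\nu^-|\le|r_+|+|r_-|+2\sqrt p\,\eta.$$

The chi-squared divergence between the two laws of $D$ is at most $2(p+1)k^{-2}|\bar\nu^+-\bar\nu^-|^2\le|\bar\nu^+-\bar\nu^-|^2$. The Kullback–Leibler divergence for the whole EVS is therefore at most

$$n\{8(\|r_+\|_Q^2+\|r_-\|_Q^2)+8p\eta^2\}\le64\kappa+1/32<1/8.$$

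By Pinsker's inequality, the two prior mixtures are within $1/4+2/24=1/3$ in total variation. Their values of $\beta_0$ differ by $2t$. Hence any estimator errs by at least $t$ with probability at least $1/3$ under one of the mixtures, and so under some $(\sigma,\vartheta)$. ∎

### S4. Proof of Theorem 3

Condition on the training data. Partition the range of $(\hat U,S)$ into $O(\delta^{-d})$ cells, each with constant $s$ and diameter at most $\delta$. Let $w_j$ be the mean of $\hat\epsilon^2$ times the indicator of cell $j$, and let $\hat w_j$ be its average over the selection part.

When $w_j>0$, we have $E(\hat w_j^{1/2}-w_j^{1/2})^2\le\mathrm{Var}(\hat w_j)/w_j\le K/N$. When $w_j=0$, both quantities vanish. Hence

$$\mathcal H^2:=\sum_j(\hat w_j^{1/2}-w_j^{1/2})^2=O_P(\delta^{-d}/N)=O_P(\delta^2).$$

Any $\varphi\in\mathcal L$ is within $2\delta$ of a function that is bounded by 2 and constant on cells. By the Cauchy–Schwarz and triangle inequalities, $E\{\hat\epsilon^2\varphi(\hat U)\}$ and $\|\hat\epsilon\varphi(\hat U)\|$ are each within $K(\delta+\mathcal H)$ of their selection-sample versions. Apply Lemma S1, using $\varphi=1$ for the normalizing constants. This gives a random $\gamma\ge1$, with $\gamma=O_P(1)$, such that

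$$|\hat Q\varphi-Q\varphi|+\big|\|\varphi\|_{\hat Q}-\|\varphi\|_Q\big|\le\gamma\delta\quad\text{for all }\varphi\in\mathcal L. \tag{S8}$$

In particular, $B_Q(f)$ and $B_{\hat Q}(f)$ are within a factor $3\gamma$ of each other for all $f\in\mathcal F$.

If $\omega_n(Q)\ge\delta/(4\gamma)$, then $\omega_n(\hat Q)\le\delta\le4\gamma\omega_n(Q)$. Otherwise, choose $f$ with $B_Q(f)\le2\omega_n(Q)Q\partial_1f$. Then

$$Q\partial_1f\ge\delta^2/\{2\omega_n(Q)\}>2\gamma\delta,$$

so $\hat Q\partial_1f\ge Q\partial_1f/2$ and $\omega_n(\hat Q)\le12\gamma\omega_n(Q)$. In both cases, $\omega_n(\hat Q)=O_P\{\omega_n(Q)\}$.

If $\omega_n(\hat Q)=\delta$, the estimator is $\hat\beta_{RC}$ and the proof is complete. Otherwise, the selected function $\hat f$ is independent of the estimation parts. It can be chosen measurably from a countable subset of $\mathcal F$ that is dense for local $C^1$ convergence. Use (S3) with $\hat Q$ in place of $Q$. By Lemma S2 and (S8), the numerator is $O_P\{B_{\hat Q}(\hat f)\}$, so the error is $O_P\{\omega_n(\hat Q)\}$. ∎

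### S5. Proofs of the Corollaries

*Corollary 1.* (a) The ratio $B_Q(f)/(\delta\,Q\partial_1f)$ is at least $\|f\|_Q/Q\partial_1f$. For fixed $f$, it converges to this value when $\delta\to0$ and $\sqrt n\delta\to\infty$. Take the infimum over $f$.

(b) The measure $Q_0$ is carried by the graph $u_1=g_0(u_2,w)$. Choose smooth, compactly supported functions $g_j$ converging to $g_0$ in $Q_0$-probability. For small enough $c_j>0$, the function $f_j=c_j\sin\{u_1-g_j(u_2,w)\}$ lies in $\mathcal F$. By bounded convergence, $\|f_j\|_{Q_0}/c_j\to0$ and $Q_0\partial_1f_j/c_j\to1$. ∎

*Corollary 2.* In (a) and (b), let $f_b(u)=b^2\phi(u/b)$ for $0<b\le1$. Here $\phi$ is smooth and supported on $[-1,1]$, with $|\phi|,|\phi''|\le1$, so $f_b\in\mathcal F$.

(a) Choose $\phi(0)<0$ and $\phi'\ge0$ on $[0,1]$. Then $Qf_b'\asymp b^2$, $\|f_b\|_Q\lesssim b^{5/2}$ and $\|f_b'\|_Q\lesssim b^{3/2}$. Hence

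$$\omega_n(Q)\lesssim\delta b^{1/2}+n^{-1/2}b^{-1/2}+\delta^2b^{-2}.$$

The choice $b=\max\{\delta^{2/5},1/(\sqrt n\delta)\}$ gives the upper bound.

Conversely, integration by parts gives $Qf'\lesssim|f(0)|+|f(1)|+\|f\|_Q$ for every $f\in\mathcal F$. By (S1),

$$f(0)=\int_0^1(4-6x)f(bx)\,dx+O(b^2).$$

Averaging the identity $f(0)=f(x)-\int_0^xf'$ over $[0,b]$ also gives $|f(0)|\lesssim b^{-1/2}\|f\|_Q+b^{1/2}\|f'\|_Q$. The endpoint 1 is handled in the same way. Thus

$$Qf'\lesssim b^{-1/2}\|f\|_Q+\min\{b^2,\ b^{1/2}\|f'\|_Q\}.$$

Taking $b=\delta^{2/5}$ gives $\delta^{6/5}Qf'\lesssim B_Q(f)$. Taking $b=1/(\sqrt n\delta)$ gives $\delta^{1/2}n^{-1/4}Qf'\lesssim B_Q(f)$.

(b) The density of the continuous part is bounded and continuous. Choose $\phi(0)=0$ and $\phi'(0)>0$. For small $b$, we have $Qf_b'\asymp b$, $\|f_b\|_Q\lesssim b^{5/2}$ and $\|f_b'\|_Q\lesssim b$. Hence

$$\omega_n(Q)\lesssim\delta b^{3/2}+n^{-1/2}+\delta^2/b,$$

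and $b=\delta^{2/5}$ gives the upper bound.

Conversely, finite Fisher information of the continuous part gives $Qf'\lesssim|f'(0)|+\|f\|_Q$. By (S1),

$$bf'(0)=\tfrac32\int_{-1}^1xf(bx)\,dx+O(b^2).$$

Since the density is positive near 0, this yields $Qf'\lesssim b^{-3/2}\|f\|_Q+b$ for small $b$. Taking $b=\delta^{2/5}$ gives $\delta^{8/5}Qf'\lesssim B_Q(f)$. Theorem 1 supplies the term $n^{-1/2}$.

(c) Choose a smooth $\chi\ge0$ with compact support in the ball and $Q_0\chi>0$, which is possible by overlap. For small enough $c'>0$, the function

$$f=c'\chi(u_2)\sin\{u_1-g_0(u_2,w)\}$$

lies in $\mathcal F$. It has $\|f\|_{Q_0}=0$ and $Q_0\partial_1f=c'Q_0\chi>0$. This gives the upper bound, and Theorem 1 gives the lower bound. ∎
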